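# Tabular hindsight policy gradients can slow down exponentially with the batch size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight policy gradients use a trajectory collected for one goal to learn about other goals. The estimator preferred in practice normalizes likelihood ratios across a batch of $N$ episodes, and it is consistent as $N$ grows. We show that approaching this limit can be very costly. Our results concern tabular softmax policies that start uniform, episodes of fixed length $T$, and bounded non-negative rewards. The optimizer may amplify gradient estimates by at most a polynomial factor, which includes gradient ascent and Adam.

In every environment, if goals of total probability $q$ have exponentially small initial return, then learning any of them takes of the order of $(1-q)^{-N}$ updates or more, up to a cap that is exponential in $T$. On binary trees with polynomially many prefix-closed goals $M\ge T$, and for each fixed $N$, the worst-case number of updates is $TM^N$ up to logarithmic factors. Unbiased importance weights need $2^{\Omega(T)}$ updates there, so the estimator succeeds because of its bias. Changing the estimator by $O(1/N)$ preserves consistency and reduces the cost on these trees to $O(TM)$ episodes, which no reweighting of the same reward terms can improve.

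## 1 Introduction

An agent that is rewarded only upon reaching its goal may go unrewarded for a very long time. *Hindsight* lets it learn from the goals that it reached unintentionally (Andrychowicz et al., 2017). Rauber et al. (2019) brought hindsight to policy gradient methods through importance sampling across goals. They found their unbiased estimator unstable, and replaced it by a *weighted* estimator that normalizes likelihood ratios across a batch. They proved this estimator consistent and described its bias as the price of lower variance.

On this account, larger batches should give better updates, and the exact gradient should be the ideal. In this paper, we show that the opposite can hold for tabular policies, and we determine by how much.

The mechanism is simple. Suppose that the agent has mastered a distant goal and, by continuing past it, reaches a new goal. The policy for the new goal is still uniform, so this valuable trajectory has an exponentially small likelihood ratio. Normalization rescues it only if every other ratio in the batch is about as small. However, an episode spent on *any* unlearned goal has a ratio close to one, and absorbs nearly all of the weight. Progress therefore requires a coincidence among all $N$ episodes.

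We turn this observation into a lower bound that holds in every environment with bounded non-negative rewards (Theorem 4.1). On binary trees, for fixed $N$ and polynomially many goals, we obtain the exact exponent: the batch size is the degree of the sample complexity in the number of goals (Theorems 4.2 and 4.3). A small change to the weights reduces this degree to one, which is optimal among reweightings (Theorems 5.1 and 5.2). The lower bounds for the weighted estimator require a bound on how much the optimizer amplifies its input, but the one on trees depends on it only logarithmically.

Earlier analyses of hindsight address other questions. Tang and Kucukelbir (2021) compare the relative errors of gradient estimators in a one-step problem, and argue that unbiased hindsight gradients do not resolve reward sparsity. Blier and Ollivier (2021) show that the bias of hindsight replay is harmful in stochastic environments. It is also well known that exact policy gradients can be exponentially slow (Kakade and Langford, 2002; Agarwal et al., 2021; Li et al., 2021). Those bounds do not transfer to the weighted estimator, which we show can be exponentially faster than the gradient it estimates. We know of no earlier bound, upper or lower, on the time that this estimator needs to learn.

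More samples are known to hurt in other settings. Rainforth et al. (2018) find a polynomial loss of signal-to-noise ratio in importance weighted autoencoders. Abbe et al. (2021) separate small from large batches using specially constructed networks. Our upper bounds use the familiar idea of returning to a mastered goal and exploring from there (Ecoffet et al., 2021). The closest analysis of that idea is by Xu et al. (2024), for a value-based method without likelihood ratios.

## 2 Preliminaries

**Episodes.** States, goals, and actions are finite, and there are $A$ actions. Each episode begins with an *original* goal drawn from $p(g)$ and produces a trajectory $\tau=s_0,a_0,\dots,a_{T-1},s_T$. Let $\tau_t$ be the prefix that ends in $s_t$. As in the theory of Rauber et al. (2019), the initial state and transitions are independent of the goal, and reaching a goal does not end the episode.

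The reward $r_t(g)\ge0$ is a known function of $\tau_t$ and $g$, and $\sum_{t=1}^T r_t(g)\le1$. The expected return for goal $g$ is $\eta_g(\theta)$, and $\eta=\sum_g p(g)\eta_g$. We write $V_t$ and $Q_t$ for the expected reward after time $t$ under the policy for $g$, given $\tau_t$ and $(\tau_t,a_t)$ respectively.

**Policies.** The policy is $p(a\mid s,g,\theta)\propto\exp\theta(s,g,a)$, and initially $\theta=0$. Let $\theta_g$ be the block of parameters for goal $g$, and let $\|\cdot\|$ be the maximum norm. A goal is *untrained* if $\|\theta_g\|\le1/(4T)$, and *trained* otherwise. An untrained goal has at most twice its initial return (Lemma D.1).

**Estimators.** A batch consists of $N$ independent episodes $(g^{(i)},\tau^{(i)})$. We consider estimators whose block for goal $g$ is

$$\Delta_g=p(g)\sum_{i=1}^N\sum_{t=1}^T w_t^{(i)}(g)\,\psi_t(\tau^{(i)}_t,g).\tag{1}$$

Let $z_t=\nabla_{\theta_g}\log p(a_t\mid s_t,g,\theta)$. The *signal* $\psi_t$ is one of the following:

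- the *reward signal* $r_t(g)\sum_{u<t}z_u$;
- the *baseline signal* $r_t(g)\sum_{u<t}z_u-V_{t-1}z_{t-1}$;
- the *advantage signal* $(Q_{t-1}-V_{t-1})z_{t-1}$.

The last two use exact values. The likelihood ratio and the *normalized weight* are

$$W_t^{(i)}(g)=\frac{p(\tau_t^{(i)}\mid g,\theta)}{p(\tau_t^{(i)}\mid g^{(i)},\theta)},\qquad \bar w_t^{(i)}(g)=\frac{W_t^{(i)}(g)}{\sum_{j=1}^N W_t^{(j)}(g)}.$$

With the reward signal, the weights $W_t/N$ and $\bar w_t$ give the unbiased and weighted estimators of Rauber et al. (2019, Theorems 5.1 and 5.2). The other two signals correspond to their baseline and advantage formulations.

**Optimizers.** Batch $k$ yields an estimate $\Delta_k$ and one update. An optimizer has *gain* $\Lambda\ge1$ if, for every $n$ and every coordinate,

$$|\theta_n(s,g,a)|\le\Lambda\sum_{k\le n}|\Delta_k(s,g,a)|.\tag{2}$$

Gradient ascent with step sizes at most $\alpha$ has gain $\max(1,\alpha)$, even if parameters are clipped to an interval around zero. Consider Adam (Kingma and Ba, 2015) with momentum $\beta_1$ and denominator offset $\epsilon_0$. Its $k$-th step is at most $(\alpha/\epsilon_0)\sum_{j\le k}\beta_1^{k-j}|\Delta_j|$ in each coordinate, so it has gain $\max(1,\alpha/(\epsilon_0(1-\beta_1)))$.

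**Environments.** A *layered environment* has a fixed initial state, and each state belongs to a single time step, called its layer. Its goals are $M$ equally likely non-initial states, and visiting the goal gives reward one.

A *prefix environment* is a layered environment on a binary tree. The state is the string of bits written so far, and each of the two actions appends a bit. Every non-empty prefix of a goal is also a goal. Such an environment has a *corridor* of length $D$ if there is exactly one goal of each length $1,\dots,D$.

## 3 Unbiased hindsight estimators

This section adapts the standard vanishing gradient argument to hindsight, as a point of comparison for what follows. The proof is in Appendix A.

Non-negative weights have *excess* at most $\beta$ if, for all $\theta,g,t$ and every function $f$ with values in $[0,1]$,

$$\mathbb E\Big[\sum_i w_t^{(i)}(g)f(\tau_t^{(i)})\Big]\le\mathbb E[f(\tau_t)\mid g,\theta]+\beta .$$

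Unbiased importance weights have zero excess. Examples are the conventional weights $\mathbb 1[g^{(i)}=g]/(Np(g))$, the every-decision weights $W_T/N$, and the per-decision weights $W_t/N$.

**Theorem 3.1 (Lower bound, small excess).** *Let $H$ be a set of goals such that $\eta_g(0)\le\epsilon$ for all $g\in H$. For any of the three signals, weights of excess at most $\beta$, and gain $\Lambda$, the probability that some goal in $H$ becomes trained within $n$ batches is at most*

$$8n\Lambda T^2(2\epsilon+T\beta).$$

*The same holds for the exact gradient, with $\beta=0$.*

Thus, at polynomial gain, goals with exponentially small initial return can be learned in polynomial time only by weights whose excess is at least inverse polynomial. Removing variance does not help.

## 4 Weighted hindsight estimators

This section contains our main results. The proofs are in Appendix B.

Let $\kappa(h,g)$ be the maximum of $p(\tau_t\mid h,\theta)/p(\tau_t\mid g,\theta)$ over all feasible prefixes. Normalization amplifies a signal by at most a harmonic mean of these quantities.

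**Lemma 4.1.** *For all $\theta,g,t$ and every non-negative function $f$,*

$$\mathbb E\Big[\sum_i\bar w_t^{(i)}(g)f(\tau_t^{(i)})\;\Big|\;g^{(1)},\dots,g^{(N)}\Big]\le\frac{N}{\sum_j1/\kappa(g^{(j)},g)}\;\mathbb E[f(\tau_t)\mid g,\theta].$$

One small term suffices to keep a harmonic mean small, and all untrained goals have nearly the same policy. This leads to a bound that needs no assumption on the transitions.

**Theorem 4.1 (Lower bound, every environment).** *Let $H$ be a set of goals of total probability $q$ such that $\eta_g(0)\le\epsilon$ for all $g\in H$. For any of the three signals, normalized weights, and gain $\Lambda$, the probability that some goal in $H$ becomes trained within $n$ batches is at most*

$$n\left[(1-q)^N+96\Lambda T^2\epsilon\right].$$

The bound holds even if the policies for the other goals visit the goals in $H$ in every episode.

Theorem 4.1 concerns the policy that collects the data, and does not exclude that its greedy version performs well. The next result gains a factor of nearly $T$, and shows that distant goals are not even discovered.

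**Theorem 4.2 (Lower bound, corridors).** *Consider any of the three signals, normalized weights, and gain $\Lambda$. Let $L=\lceil\log_2(17\Lambda NT^3M^N)\rceil$ and $\delta\in(0,1)$. In a prefix environment with a corridor of length $D\ge4L$, suppose that*

$$n\le\delta\,\frac{D}{4L}\Big(\frac ML\Big)^N .$$

*With probability at least $1-\delta$, no episode in the first $n$ batches reaches the end of the corridor, and every goal longer than $D$ remains untrained.*

With the reward signal, the parameters for these goals remain exactly zero, so greedy evaluation does not help.

The exponent $N$ cannot be improved, because the unmodified weighted estimator attains it.

**Theorem 4.3 (Upper bound, prefix environments).** *Consider a prefix environment, the reward signal, normalized weights, and gradient ascent with step size $\alpha>0$. Let $\epsilon\in(0,1/2]$, $\delta\in(0,1)$, $K=MT/(\alpha\epsilon)$, and*

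$$C=\min\Big\{M2^T,\ \min_{\ell\in\{1,\dots,M\}}8MN4^\ell(2M/\ell)^{N-1}\Big\}\le16N(2M)^N .$$

*If $n\ge2C\,[T(K+1)+\ln(M/\delta)]$, then with probability at least $1-\delta$ every goal has $\eta_g\ge1-\epsilon$ after $n$ batches.*

With exact advantages and clipped parameters, an exponent linear in $N$ also suffices under arbitrary stochastic transitions.

**Theorem 4.4 (Upper bound, advantage formulation).** *Consider a layered environment with two actions in which every non-initial state is a goal, and let $\epsilon,\delta\in(0,1)$. Use the advantage signal, normalized weights, and gradient ascent with step size $\alpha>0$, clipping parameters to $[-b,b]$ for $b=\frac12\ln(4MT/\epsilon)$. Let $K=\lceil32bM^2T/(\alpha\epsilon)\rceil$. With probability at least $1-\delta$, the return of every goal is within $\epsilon$ of its optimum after*

$$T^2\left\lceil2(8M^2/\epsilon)^N\big(K+\ln(M^2/\delta)\big)\right\rceil$$

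*batches.*

## 5 Mixed hindsight estimators

This section removes the batch size from the exponent without giving up consistency. The proofs are in Appendix C.

Define the *mixed weights* by

$$w_t^{(i)}(g)=\Big(1-\frac1N\Big)\bar w_t^{(i)}(g)+\frac1{N^2}.$$

The added term is a small multiple of hindsight imitation (Ghosh et al., 2021). Normalized weights are mixed with uniform weights in a similar way in soft resampling (Karkus et al., 2018).

**Theorem 5.1 (Upper bound, mixed weights).** *With the reward signal, the mixed estimator differs from the weighted estimator by at most $4T^2/N$ in every coordinate. It is therefore consistent, and has the same limiting distribution at scale $N^{-1/2}$.*

*Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. In either case below, gradient ascent with step size $\alpha$ achieves $\eta_g\ge1-\epsilon$ for every goal after $n$ batches, with probability at least $1-\delta$.*

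1. *The environment is layered and deterministic, and every goal can be reached along a path whose non-initial states are all goals. Moreover, $\alpha\ge MAN^2\ln(T/\epsilon)$ and*
$$nN\ge2(N+2AM)\,[T+\ln(M/\delta)].$$
2. *The environment is a prefix environment and $\alpha>0$ is arbitrary. Moreover, with $K=MT/(\alpha\epsilon)$,*
$$nN\ge2(N+4M)\,[T(N^2K+1)+\ln(M/\delta)].$$

For two actions and $N\le M$, the first bound is optimal up to a constant factor on long corridors.

**Theorem 5.2 (Lower bound, arbitrary weights).** *Consider a prefix environment with a corridor of length $D>\lceil\log_2M\rceil$. For the reward signal, arbitrary weights, and any finite gain, the probability that some episode in the first $n$ batches reaches the end of the corridor is at most*

$$\frac{3nN}{M(D-\lceil\log_2M\rceil)}.$$

## 6 Examples

This section applies the previous results to specific environments. The *learning time* is the least $n$ such that, with probability at least $1/2$, every goal has return at least $1/2$ after $n$ batches. Gains are assumed to be polynomial in $T$.

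### 6.1 Prefix environments

Fix $N$ and $c$, let $T$ grow, and suppose $T\le M\le T^c$. There is a prefix environment with $M$ goals and a corridor of length $\lfloor T/2\rfloor$. At least half of its goals lie beyond the corridor, and each of these has initial return at most $2^{-T/2}$.

The table gives the worst-case learning time over prefix environments, for the reward signal. The lower bounds come from the environment just described and hold for every optimizer of polynomial gain. The upper bounds use the step size $\alpha=2MN^2T$.

| Weights | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| Unbiased, or exact gradient | $2^{T/2}/\mathrm{poly}(T)$ | not analyzed | 3.1 |
| Normalized | $\Omega(TM^N/\log^{N+1}T)$ | $O(TM^N)$ | 4.2, 4.3 |
| Best possible | $\Omega(TM)$ | $O(TM)$, by mixed weights | 5.2, 5.1 |

Up to logarithmic factors, reweighting can therefore improve the weighted estimator by a factor of $M^{N-1}$ on this class, and by no more.

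The same construction shows that Theorem 4.4 needs an exponent linear in $N$. Start with $T^2$ goals, merge the non-goal strings of each length into one state, and make these states goals too. The goals beyond the corridor have probability at least $1-2/T$. By Theorem 4.1, the learning time is $\Omega((T/2)^N)$, which is $\Omega(M^{N/2})$ for fixed $N$.

### 6.2 Combination locks

A *combination lock* is a prefix environment with $M=D=T$. For fixed $N$ and $\alpha=T^2$, the weighted estimator has learning time $T^{N+1}$ up to logarithmic factors. The batch sizes $2$ and $16$ used by Rauber et al. (2019) give $T^3$ and $T^{17}$. Mixed weights give $T^2$ for both.

We can also describe all batch sizes at once. Let $N'=\min(N,T)$ and $\phi=N'\log_2(2T/N')$. For $T\ge3$ and any constant step size between $1/\mathrm{poly}(T)$ and $\mathrm{poly}(T)$, the learning time $n^*$ of the weighted estimator satisfies

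$$2^{\phi/4}/\mathrm{poly}(T)\le n^*\le2^{3\phi}\,\mathrm{poly}(T).$$

For the lower bound, apply Theorem 4.1 to the goals longer than $\phi/4$, with $\epsilon=2^{-\phi/4}$. Since $\log_2y\le2\sqrt y$, we have $1-q\le\phi/(4T)\le(2T/N')^{-1/2}$, so $(1-q)^N\le2^{-\phi/2}$.

For the upper bound, apply Theorem 4.3. If $N\le T$, the choice $\ell=N\le\phi$ gives $C\le8T^22^{3\phi}$. Otherwise, $C\le T2^T=T2^\phi$.

The number of *updates* thus rises from polynomial to exponential as the batch size goes from $1$ to $T$.

### 6.3 Grid world environments

Consider a scaled version of the empty room of Rauber et al. (2019). The agent starts in the corner $(0,0)$ of a $k\times k$ grid, moves in the four cardinal directions, and stays in place when it hits a wall. Let $T=3k$. Goals are uniform over the non-initial cells, and the first visit to the goal gives a reward of at most one. In the *timed* variant, the state includes the time step, and goals are uniform over the reachable non-initial states.

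**Theorem 6.1.** *Let $L=\ln(192\Lambda T^2k^N)$. In either variant, for any of the three signals and normalized weights, the probability that some goal with a coordinate of at least $\sqrt{6kL}$ becomes trained within $n$ batches is at most $2n(72L/k)^N$.*

*Proof.* Let $\ell=\lceil\sqrt{6kL}\rceil$, so that $\ell^2\le24kL$. Under the uniform policy, each coordinate is obtained by folding a lazy symmetric random walk $Y_t$ at the walls, and is at most $|Y_t|$. The maximal form of the inequality of Hoeffding (1963) gives

$$P\big(\max_{t\le T}|Y_t|\ge\ell\big)\le2e^{-\ell^2/(2T)}\le2e^{-L}.$$

Apply Theorem 4.1 with $\epsilon=2e^{-L}$, so that $96\Lambda T^2\epsilon=k^{-N}$. In the first variant, $1-q\le\ell^2/k^2$. In the timed variant, every cell is reachable at each of the last $k$ time steps, so $1-q\le T\ell^2/k^3$. In both cases, $1-q\le72L/k$. ∎

For fixed $N$, most goals in an empty room therefore stay untrained for $\Omega((k/\log k)^N)$ batches. In the timed variant, mixed weights with the step size of Theorem 5.1(1) learn every goal from $O(k^4)$ episodes, for any $N\le k^3$.

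## 7 Conclusion

For tabular policies, the bias of the weighted hindsight estimator is what allows it to learn distant goals in polynomial time. The useful part of this bias comes from batches that contain no unlearned distant goal, and such batches become exponentially rare as $N$ grows. Consistency does not require so fast a decay. Mixed weights are also consistent, and they have optimal sample complexity among reweightings on the prefix environments of Section 6.1.

Our results have three main restrictions. First, they assume separate parameters for each goal and episodes of fixed length. They do not contradict the experiments of Rauber et al. (2019), in which neural networks can generalize across goals. Second, the lower bounds in Sections 3 and 4 do not cover optimizers of unbounded gain, such as undamped natural gradient methods. Third, the upper bound for the weighted estimator without a critic is proved only for prefix environments. Whether a similar bound holds in every deterministic environment remains open.

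## A Unbiased hindsight estimators

This appendix and the next two rely on three lemmas collected in Appendix D.

### A.1 Theorem 3.1

*Proof.* Suppose that $g\in H$ is untrained. Apply the definition of excess to $f=\|\psi_t\|/(2T)$ and sum over $t$. By Lemma D.1,

$$\mathbb E\|\Delta_g\|\le p(g)(2T\eta_g+2T^2\beta)\le p(g)\,2T(2\epsilon+T\beta).$$

The block of the exact gradient is $p(g)\,\mathbb E[\sum_t\psi_t\mid g,\theta]$ for the reward signal, so it obeys the same bound with $\beta=0$. The result follows from Lemma D.2 with $H_k=H$ and $\mu=2T(2\epsilon+T\beta)$. ∎

## B Weighted hindsight estimators

### B.1 Lemma 4.1

*Proof.* For every outcome, $W_t^{(j)}(g)\ge1/\kappa(g^{(j)},g)$. Therefore,

$$\sum_i\bar w_t^{(i)}(g)f(\tau_t^{(i)})\le\frac{\sum_iW_t^{(i)}(g)f(\tau_t^{(i)})}{\sum_j1/\kappa(g^{(j)},g)}.$$

Given the original goals, the denominator is constant, and each term in the numerator has expectation $\mathbb E[f(\tau_t)\mid g,\theta]$. ∎

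Taking $f=\|\psi_t\|$, summing over $t$, and using Lemma D.1 gives

$$\mathbb E\big[\|\Delta_g\|\;\big|\;\theta,g^{(1)},\dots,g^{(N)}\big]\le p(g)\,2T\eta_g\,\frac{N}{\sum_j1/\kappa(g^{(j)},g)}.\tag{3}$$

### B.2 Theorem 4.1

*Proof.* We may assume $q>0$. Let $X_k$ be the number of original goals in batch $k$ that belong to $H$. It is binomial with parameters $N$ and $q$, and independent of earlier batches. Let $H_0=H$. Let $H_k=H$ if $X_1,\dots,X_k$ are all positive, and $H_k=\emptyset$ otherwise.

Suppose that $H_k=H$ and that the event $U_{k-1}$ of Lemma D.2 holds. Then all goals in $H$ are untrained when batch $k$ is collected. By Lemma D.1, $\eta_g\le2\epsilon$ and $\kappa(h,g)\le3$ for all $g,h\in H$. For $g\in H$, the right side of Eq. 3 is thus at most $12T\epsilon\,p(g)N/X_k$. Moreover,

$$\mathbb E\Big[\frac N{X_k}\mathbb 1[X_k\ge1]\Big]\le2N\,\mathbb E\Big[\frac1{X_k+1}\Big]\le\frac{2N}{(N+1)q}\le\frac2q .$$

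Summing over $g\in H$ shows that Lemma D.2 applies with $\mu=24T\epsilon$. Hence $U_n$ fails with probability at most $96n\Lambda T^2\epsilon$. Also, $H_n\ne H$ with probability at most $n(1-q)^N$. Outside these two events, every goal in $H$ remains untrained. ∎

### B.3 Theorem 4.2

*Proof.* Let $p_0$ be the distribution of prefixes under the uniform policy. For a goal $h$, all three signals vanish at states of length at least $|h|$. By Eq. 2, the policy for $h$ stays uniform at these states. At all times, therefore,

$$p(\tau_t\mid h,\theta)\le2^{|h|}p_0(\tau_t).\tag{4}$$

*The frontier.* Let $F_0=L$. Batch $k$ is *advancing* if $F_{k-1}\le D-L$ and all of its original goals have lengths in $(F_{k-1}-L,F_{k-1}]$. Let $F_k=F_{k-1}+L$ if batch $k$ is advancing, and $F_k=F_{k-1}$ otherwise. The frontier depends only on the original goals.

Inside the corridor, such an interval contains exactly $L$ goals. A batch is thus advancing with probability at most $(L/M)^N$. The event $F_n>D-L$ requires more than $(D-2L)/L\ge D/(2L)$ advancing batches. By Markov's inequality,

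$$P(F_n>D-L)\le n\Big(\frac LM\Big)^N\frac{2L}D\le\frac\delta2 .$$

*Goals beyond the frontier.* Let $H_k$ be the set of goals longer than $F_k$ if $F_k\le D-L$, and let it be empty otherwise. Suppose that $U_{k-1}$ holds and that $H_k\ne\emptyset$. We claim that batch $k$ has an original goal $h$ such that, for every prefix,

$$p(\tau_t\mid h,\theta)\le2\cdot2^{F_k-L}p_0(\tau_t).$$

If the batch is advancing, every original goal has length at most $F_{k-1}=F_k-L$, and Eq. 4 applies. Otherwise, $F_k=F_{k-1}$, and some original goal $h$ lies outside the interval. If $|h|\le F_k-L$, then Eq. 4 applies again. If $|h|>F_{k-1}$, then $h$ is untrained, and the claim follows from Lemma D.1 and $F_k\ge L$.

Every $g\in H_k$ is untrained when batch $k$ is collected. Hence

$$\kappa(h,g)\le4\cdot2^{F_k-L},\qquad\eta_g\le2\cdot2^{-|g|}\le2^{-F_k}.$$

Keeping only the term for $h$ in the denominator of Eq. 3 gives the bound $8TN2^{-L}p(g)$. By Lemma D.2, the event $U_n$ fails with probability at most $32n\Lambda T^2N2^{-L}$.

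*The end of the corridor.* Suppose that $U_{k-1}$ holds and $F_{k-1}\le D-L$. Every goal is either untrained or has length at most $F_{k-1}$. Each episode of batch $k$ therefore reaches the end of the corridor with probability at most $2^{F_{k-1}}2^{-D}\le2^{-L}$. These events have total probability at most $nN2^{-L}$.

Since $n\le\delta TM^N/4$, the last two failure probabilities sum to at most

$$\tfrac{33}4\,\delta\Lambda NT^3M^N2^{-L}\le\delta/2 .$$

Outside the three failure events, both conclusions hold. ∎

### B.4 Theorem 4.3

*Proof.* Consider a goal $g$ of length $d$. Its *mass* in a batch is the total weight $m_g\in[0,1]$, at time $d$, of the episodes that visit $g$.

*Mass implies return.* At a proper prefix of $g$, let $x$ be the parameter of the correct bit minus that of the other bit. All these differences start at zero and receive the same update,

$$x'=x+\frac{2\alpha}M m_g\,\sigma(-x),\qquad\sigma(x)=\frac1{1+e^{-x}}.$$

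Thus $x\ge0$ never decreases, and $\eta_g=\sigma(x)^d\ge2^{-d}$. Since $e^x\sigma(-x)=\sigma(x)\ge1/2$,

$$e^{x'}\ge e^x+\alpha m_g/M .\tag{5}$$

Call $g$ *finished* once its accumulated mass is at least $K$. A finished goal has $e^x\ge T/\epsilon$, and so $\eta_g\ge1-Te^{-x}\ge1-\epsilon\ge1/2$.

*Expected mass.* We claim that $\mathbb E\,m_g\ge1/C$ whenever all non-empty proper prefixes of $g$ are finished.

An episode whose original goal is $g$ has ratio one. The other ratios are independent of that episode and have mean one. By Jensen's inequality,

$$\mathbb E\,m_g\ge\sum_i\frac{\eta_g}M\,\mathbb E\Big[\frac1{1+\sum_{j\ne i}W_d^{(j)}(g)}\Big]\ge\frac{\eta_g}M\ge\frac{2^{-d}}M .$$

This handles the first term in the definition of $C$, and every $\ell\ge d$ in the second term.

Now let $\ell<d$, and consider the following event. The first episode has the parent of $g$ as its original goal and visits $g$. Every other episode has one of the $\ell$ longest proper prefixes of $g$ as its original goal and visits that prefix. Policies are uniform after the length of their goal, so this event has probability at least $\frac1{4M}(\frac\ell{2M})^{N-1}$.

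Let $c=\sigma(x)^{d-\ell}$. On this event, each $\tau_d^{(j)}$ has probability at most $c$ under $g$, and at least $2^{-\ell-1}$ under its original goal. Hence $W_d^{(j)}(g)\le2^{\ell+1}c$ for all $j$. On the other hand, $W_d^{(1)}(g)\ge\sigma(x)^d\ge2^{-\ell}c$. Therefore $m_g\ge4^{-\ell}/(2N)$, which proves the claim.

*Total time.* Fix a goal. Let $X_k$ be the mass received in batch $k$ by its shortest unfinished non-empty prefix, which may be the goal itself. Let $X_k=1$ if there is no such prefix. Given the past, $X_k$ has mean at least $1/C$. If the goal is unfinished after $n$ batches, then $\sum_{k\le n}X_k\le T(K+1)$. By Lemma D.3, this has probability at most $\delta/M$. A union bound over goals completes the proof. ∎

### B.5 Theorem 4.4

*Proof.* Let $\rho=\epsilon/(2M)$ and $\xi=\rho/(2T)$, so that $e^{-2b}=\xi$. Let $V_g(s)$ and $Q_g(s,a)$ be the probabilities that the policy for $g$ visits $g$ from $s$ and from $(s,a)$. The policy for $g$ stays uniform from the layer of $g$ onwards, since the advantages vanish there.

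*Every update is an improvement.* Consider a state $s$ in an earlier layer than $g$. Its two parameters always sum to zero. Let $a^*$ be an action with the larger value, $\pi$ its probability, and $\Gamma\in[0,1]$ the gap between the action values. Let $x\in[-2b,2b]$ be the parameter of $a^*$ minus that of the other action.

Before clipping, an episode that visits $s$ with weight $w$ adds $2\alpha w(1-\pi)^2\Gamma/M$ to $x$ if it takes $a^*$. It adds $2\alpha w\pi^2\Gamma/M$ otherwise. Both amounts are non-negative, so the probability of $a^*$ does not decrease, even after clipping. By backward induction over layers, no value $V_g(s)$ ever decreases.

*Discarding rare states.* We truncate the environment in the manner of Mhammedi et al. (2023), defining *core* states layer by layer. The initial state is core. For a goal $g$, let $R_g(s)=\mathbb 1[s=g]$ in the layer of $g$. In earlier layers, let

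$$R_g(s)=\max_a\mathbb E[R_g(S')\mid s,a]$$

if $s$ is core, where $S'$ is the next state, and let $R_g(s)=0$ otherwise. The state $g$ is core if $R_g(s_0)\ge\rho$.

Under any policy, a given state is the first non-core state visited with probability less than $\rho$. The optimal return for $g$ is therefore at most $R_g(s_0)+M\rho$.

*Stages.* Order the stages $(t,u)$ by $t=1,\dots,T$ and, for each $t$, by $u=t-1,\dots,0$. Stage $(t,u)$ is complete when

$$V_g(s)\ge R_g(s)-(t-u)\xi\tag{6}$$

for all $g$ in layer $t$ and $s$ in layer $u$. Once Eq. 6 holds for a pair, it holds forever. It holds trivially for $u=t$.

Suppose that all earlier stages are complete and that $(g,s)$ violates Eq. 6. Then $s$ is core. Fix an action $a^*$ that attains $R_g(s)$. While the violation lasts,

$$Q_g(s,a^*)\ge R_g(s)-(t-u-1)\xi>V_g(s)+\xi .$$

Hence $a^*$ is the better action and $(1-\pi)\Gamma>\xi$. In particular, $\Gamma>\xi$, $x<2b$, and $x$ does not decrease.

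Before each batch, select an action that has probability at most $1/2$ at $s$ under the policy for $g$. Call the batch *useful* if all of its episodes visit $s$ and take this action. Since the weights sum to one, a useful batch increases $x$ by at least $\alpha\xi/(2M)$ or brings it to $2b$. The violation thus ends after at most $\lceil8bM/(\alpha\xi)\rceil=K$ useful batches.

If $s\ne s_0$, then stage $(u,0)$ is complete, so the policy for goal $s$ visits $s$ with probability at least $\rho-T\xi=\rho/2$. It then acts uniformly. An episode therefore visits $s$ and takes the selected action with probability at least $\rho/(4M)=\epsilon/(8M^2)$. If $s=s_0$, then clipping gives every action probability at least $\xi/2\ge\epsilon/(8M^2)$, because $T\le M$. In both cases, a batch is useful with probability at least $(\epsilon/(8M^2))^N$.

Apply Lemma D.3 from the start of the stage, letting $X_k$ indicate that the batch is useful or that the violation has ended. The violation survives

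$$\left\lceil2(8M^2/\epsilon)^N\big(K+\ln(M^2/\delta)\big)\right\rceil$$

batches with probability at most $\delta/M^2$. There are at most $M^2$ pairs and $T^2$ stages. Once all stages are complete, every goal is within $M\rho+T\xi\le\epsilon$ of its optimum. ∎

## C Mixed hindsight estimators

### C.1 Theorem 5.1

*Proof.* For each $t$ and $g$, the mixed and normalized weights differ by at most $2/N$ in total absolute value. Since $\|\psi_t\|\le2T$, the estimators differ by at most $4T^2/N$. This difference vanishes even after multiplication by $\sqrt N$. The weighted estimator converges almost surely to $\nabla\eta$ (Rauber et al., 2019, Theorem 5.2), so the mixed estimator does too.

*Case 1.* Fix a goal $g$. Call a pair $(s,a)$ *marked* if some episode has taken $a$ at $s$ and later visited $g$.

Consider the first batch that marks a pair at $s$. Before this batch, the policy for $g$ at $s$ is uniform. Every weight is at least $1/N^2$, so the parameter of every unmarked action at $s$ falls by at least $\alpha/(MAN^2)\ge\ln(T/\epsilon)$. This parameter cannot increase while the action remains unmarked.

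The parameters at $s$ always sum to zero, so their exponentials sum to at least $A$. The unmarked actions at $s$ thus have total probability at most $\epsilon/T$. Because transitions are deterministic, a marked action leads either to $g$ or to a state that has a marked action. Therefore $\eta_g\ge1-\epsilon$ at all times after the first batch that visits $g$.

Now fix a path of goals that ends in $g$, and consider its first unvisited goal. An episode visits it with probability at least $1/(2AM)$. To see this, let the original goal be its predecessor, whose policy succeeds with probability at least $1/2$ and then acts uniformly. In the first layer, use the unvisited goal itself, whose policy is still uniform.

A batch therefore visits this goal with probability at least

$$1-e^{-N/(2AM)}\ge\frac N{N+2AM}.$$

At most $T$ such batches are needed. Lemma D.3 with $z=T$ and a union bound over goals give the result.

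*Case 2.* Eq. 5 also holds for mixed weights, and a batch that visits a goal gives it mass at least $1/N^2$. A goal is therefore finished after at most $N^2K+1$ such batches. As in Case 1, the shortest unfinished prefix of a goal is visited in a batch with probability at least $N/(N+4M)$. For length one, this uses $\eta_g\ge1/2$. Apply Lemma D.3 with $z=T(N^2K+1)$ and a union bound over goals. ∎

### C.2 Theorem 5.2

*Proof.* Let $F_0=\lceil\log_2M\rceil$. Let $F_k$ be the maximum of $F_0$ and the lengths of the corridor goals visited in the first $k$ batches.

Suppose that $F_{k-1}=F<D$. No goal longer than $F$ has been visited, so the policies for these goals are uniform by Eq. 2. The policy for the goal of length $j\le F$ is uniform after $j$ steps. For $1\le\ell\le D-F$, an episode therefore visits the corridor goal of length $F+\ell$ with probability at most

$$\frac1M\sum_{j=1}^F2^{-(F+\ell-j)}+2^{-(F+\ell)}\le\frac3M\,2^{-\ell}.$$

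Summing over $\ell$ and over episodes gives $\mathbb E[F_k-F_{k-1}]\le3N/M$. The result follows from Markov's inequality applied to $F_n-F_0$. ∎

## D Fundamental results

### D.1 Lemma D.1

**Lemma D.1.** *Each of the three signals satisfies $\|\psi_t\|\le2T$ and $\mathbb E[\sum_t\|\psi_t\|\mid g,\theta]\le2T\eta_g(\theta)$.*

*If $g$ is untrained, then the probability of every prefix under $g$ is within a factor $e^{1/2}$ of its probability under the uniform policy. In particular, $\eta_g(\theta)\le2\eta_g(0)$, and $\kappa(h,g)\le3$ if $h$ is also untrained.*

*Proof.* Since $\|z_t\|\le1$, the three signals have norms at most $Tr_t(g)$, $Tr_t(g)+V_{t-1}$, and $Q_{t-1}+V_{t-1}$. Both $V_t$ and $Q_t$ lie in $[0,1]$, and have expectation at most $\eta_g$ under the policy for $g$. This proves the first statement.

Every action probability is within a factor $e^{2\|\theta_g\|}$ of $1/A$. A prefix contains at most $T$ actions, which proves the second statement. ∎

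### D.2 Lemma D.2

**Lemma D.2.** *Let $H_0\supseteq H_1\supseteq\cdots$ be random sets of goals. Let $U_k$ be the event that, for every $j\le k$, all goals in $H_j$ are untrained after $j$ batches. Suppose that the optimizer has gain $\Lambda$ and that, for every $k\ge1$,*

$$\mathbb E\Big[\mathbb 1[U_{k-1}]\sum_{g\in H_k}\|\Delta_{k,g}\|\Big]\le\mu .$$

*Then $U_n$ fails with probability at most $4T\Lambda n\mu$.*

*Proof.* The event $U_0$ always holds. Suppose that $k\le n$ is the first index at which $U_k$ fails, and let $g\in H_k$ be trained after batch $k$. For every $j\le k$, the event $U_{j-1}$ holds and $g\in H_j$. By Eq. 2,

$$\sum_{j\le n}\mathbb 1[U_{j-1}]\sum_{h\in H_j}\|\Delta_{j,h}\|\ge\sum_{j\le k}\|\Delta_{j,g}\|>\frac1{4T\Lambda}.$$

The left side has expectation at most $n\mu$, so Markov's inequality completes the proof. ∎

### D.3 Lemma D.3

**Lemma D.3.** *Let $X_1,X_2,\ldots\in[0,1]$ be adapted random variables, each with conditional mean at least $\lambda$ given the past. Then $P(\sum_{k\le n}X_k\le z)\le e^{z-n\lambda/2}$.*

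*Proof.* On $[0,1]$, we have $e^{-x}\le1-x/2$. The conditional mean of $e^{-X_k}$ is thus at most $e^{-\lambda/2}$, and so $\mathbb E\exp(-\sum_{k\le n}X_k)\le e^{-n\lambda/2}$. The result follows from Markov's inequality. ∎
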